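# Robust completion of random low-rank color images at the counting bound

Claude

*Autonomous unpublished manuscript*

**Summary**

A color image is a pure quaternion matrix. We determine how many pixels are needed to recover a random low-rank one when some of them are grossly corrupted. The $n\times n$ image is formed from two Gaussian factors with $r$ real columns by a bilinear color product of fixed size. The product is unknown but satisfies a conditioning assumption, which we call balance. We assume $\log^5n\le r\le n^c$ for a small $c>0$. Each observed pixel is corrupted independently with probability $\gamma$ by an additive error of known, rotation-invariant and sufficiently small density. We show that a polynomial-time iteration converges geometrically to the image, with probability at least $1-\varepsilon$, from an expected number
$$\Big(\frac{2}{3(1-\gamma)}+\varepsilon\Big)nr$$
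of random pixels. Below this constant no method succeeds, even if it is told the product and the corrupted locations. Gross errors therefore cost no more than missing pixels. A sufficient sampling rate is also given for any fixed number of channels.

**KEYWORDS** color images, counting bound, low rank, matrix recovery, message passing, quaternion

## 1 | INTRODUCTION

Low-rank matrices can be recovered from incomplete and corrupted entries by convex and spectral methods [1–3]. For real matrices of bounded incoherence, the optimal order $nr\log n$ has recently been reached by Hariri [4] and by Yan et al. [5]. The exact number of entries is a different question. A real $n\times n$ matrix of rank $r\ll n$ has about $2nr$ parameters, while nuclear norm minimization needs about $6nr$ Gaussian measurements [6]. Kabashima et al. [7] predicted by methods of statistical physics that message passing reaches the parameter count in noiseless completion of random real matrices. They also studied robust principal component analysis in this way.

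For color images, Jia, Ng, and Song [8] placed the three channels in the imaginary parts of a quaternion matrix. They gave an exact recovery theorem for incoherent matrices with a small, unspecified fraction of errors. In their experiments, treating the channels together was better than completing each channel or an unfolding. Chen and Ng [9] obtained error bounds for pure quaternion matrices, and Jiang and Ng [10] treated low tubal rank. These results do not say how many pixels joint processing can save, or how many the errors must cost.

The main contribution of this paper is to answer both questions for the random model and the range of ranks described in the Summary.

(i) Every clean color pixel is worth three full equations. About $2r/3$ clean pixels per column suffice. At this density, a rank bound of $r$ on each channel, on the unfolding, or on the quaternion matrix does not determine the image.

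(ii) The rule that couples the channels need not be known. It may come from quaternion multiplication or from any other balanced product of fixed size.

(iii) Sufficiently diffuse rotation-invariant errors cost the same as erasures, for any corruption rate below one.

To our knowledge, no earlier theorem gives efficient recovery at the parameter count with a constant fraction of gross errors, or with an unknown coupling of channels. Unlike the result in [8], ours concerns random factors and random errors.

Several ideas are taken from earlier work. The spectral step rests on the outlier transition for rectangular matrices [11] and on nonbacktracking walks (compare [12]). Message passing on the sampling graph was analyzed in [13], robust regression by approximate message passing in [14], and spectral initialization of such iterations in [15]. We also use the leave-one-out method of [16], the trimming rule of [17], and convex linearized steps as in [18]. Lemma 5 is related to the rigidity of random graphs near the parameter count [19], but it is a quantitative statement.

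Section 2 gives the model and the tools. Section 3 states the results, the algorithm, and the key lemmas. Section 4 contains examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 | PRELIMINARIES OF COLOR PRODUCTS

**Definition 1.** A *$d$-channel product of size $\ell$* is a tuple of real $\ell\times\ell$ matrices $B_1,\dots,B_d$. It sends row vectors $x,x'\in\mathbb R^\ell$ to $(xB_kx'^\top)_{k\le d}$. It is *balanced* if
$$\sum_kB_kB_k^\top=\sum_kB_k^\top B_k=dI,\qquad \operatorname{tr}(B_k^\top B_l)=\ell\,\delta_{kl}.\tag{1}$$

Thus each of the three unfoldings of $B$ has condition number one. Quaternion multiplication ($d=4$) and its imaginary part ($d=3$) are balanced.

Let $r=\ell m$ and $C_k=B_k\otimes I_m$. Let $U,V\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries and rows $u_i,v_j$. The image is
$$L_{ij}=r^{-1/2}\,(u_iC_kv_j^\top)_{k\le d}\in\mathbb R^d.\tag{2}$$
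It is a sum of $m$ rank-one terms over the product $B$. For $d=3$ it is a pure quaternion matrix.

Each pixel is observed independently with probability $\rho$, as $y_{ij}=L_{ij}+s_{ij}$. The errors are independent copies of a vector $s$ and are independent of everything else. The law of $s$ is fixed, known, and $O(d)$-invariant, and $\gamma=\Pr(s\ne0)<1$.

Let $g\sim N(0,I_d)$. For $0<\omega\le1$, let $f_\omega$ be the density of $g+s/\sqrt\omega$, and put
$$\mathcal I(\omega)=\frac1d\int\frac{|\nabla f_\omega|^2}{f_\omega}.$$
An *$\omega$-filter* is a smooth, compactly supported radial vector field $\psi$ with $\mathbb E\nabla\psi(\sqrt\omega g+s)=I$. Its *variance* is $\mathbb E|\psi(\sqrt\omega g+s)|^2/d$. Approximating the score function in $L^2$ gives filters with variance arbitrarily close to $\omega/\mathcal I(\omega)$.

**Notation.** Rows and columns are the vertices of a bipartite graph, and pixels are its edges. We write $z_a$ for $u_a$ or $v_a$, and $Z$ for the matrix with these $2n$ rows. We put $C^a_k=C_k$ for a row and $C^a_k=C_k^\top$ for a column. A *stack* is a matrix with given vectors as rows. For matrices, $\|\cdot\|$ is the spectral norm. The letters $K$ and $c$ denote positive constants that may change.

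"W.h.p." means with probability $1-o(1)$. "W.o.p." means with failure probability $O(n^{-A})$ for every $A$. Convergence w.o.p. refers to each fixed tolerance.

Split $x\in\mathbb R^r$ into $\ell$ blocks $x_{(i)}\in\mathbb R^m$, and define the block Gram matrix $\langle\!\langle x,x'\rangle\!\rangle=(x_{(i)}x_{(j)}'^\top/m)_{i,j\le\ell}$. A random tuple of vectors is *invariant* if its law is unchanged when all of them are multiplied by $I_\ell\otimes Q$, for any $Q\in O(m)$. This action on $Z$ preserves $L$. A pair $(z,\mu)$ has *quality $q$* if, in probability,
$$\langle\!\langle z,z\rangle\!\rangle\to I,\qquad\langle\!\langle\mu,\mu\rangle\!\rangle\to I,\qquad\langle\!\langle z,\mu\rangle\!\rangle\to\sqrt q\,I.$$

Besides standard concentration and perturbation bounds, we use three results.

**(T1) Concentration of measure [20].** Let $x$ be a standard Gaussian vector, and let $x,s_1,\dots,s_N$ be independent. Fix an event of probability at least $1/3$. Except with probability $Ke^{-t^2/K}+Ke^{-h^2/(KN)}$, one can enter the event by moving $x$ a distance at most $t$ and changing at most $h$ of the $s_i$. This combines Gaussian and Hamming concentration by Fubini's theorem.

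**(T2) Sharp matrix concentration [21; 22, Section 2.3.2].** Let $W$ have dimensions $O(n)$ and be a sum of independent centered matrices of norm $o(\log^{-2}n)$. Suppose that the covariance matrix of its entries has norm $O(1/n)$. Then, w.h.p.,
$$\|W\|\le\|\mathbb EWW^\top\|^{1/2}+\|\mathbb EW^\top W\|^{1/2}+o(1).$$

**(T3) State evolution [23, Theorem 1 and Section 3.3].** Let $A\in\mathbb R^{D\times r}$ have independent $N(0,1/r)$ entries, with $D/r$ convergent. Starting from a deterministic $E^0$ and $G^{-1}=0$, define matrices with $d$ rows by
$$H^t=E^tA^\top-b_tG^{t-1},\quad G^t=\varphi_t(H^t),\quad R^{t+1}=G^tA-a_tE^t,\quad E^{t+1}=\chi_{t+1}(R^{t+1}).$$
The maps $\varphi_t,\chi_t$ are uniformly Lipschitz. The matrices $a_t,b_t$ are $1/r$ times the sums of their respective columnwise $d\times d$ Jacobians.

Let $H_\circ^t,R_\circ^{t+1}$ have independent centered Gaussian columns with covariances $\lim\mathbb E[E^tE^{t\top}]/r$ and $\lim\mathbb E[G^tG^{t\top}]/r$, computed recursively on these Gaussian matrices. Assume that these limits and their two-time analogues exist. Then $f(R^t)-\mathbb Ef(R^t_\circ)=o(\sqrt r)$ in probability for every sequence of 1-Lipschitz functions $f$, and likewise for $H^t$.

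## 3 | ROBUST COLOR IMAGE COMPLETION

We say that an algorithm *recovers* $L$ if its iterates satisfy $\max_{i,j}|L^t_{ij}-L_{ij}|\le n^K2^{-t}$ for all $t$. Our algorithm uses two singular value decompositions, polynomially many arithmetic operations and filter evaluations, and one convex program of polynomial size per iterate.

**Theorem 1.** *Let $d=3$, and fix $\ell$ and $\varepsilon>0$. Suppose that $s$ is zero with probability $1-\gamma$ and otherwise has a rotation-invariant density bounded by $h_{\max}$, where*
$$\gamma\,h_{\max}\le(1-\gamma)/6000.\tag{3}$$
*There are $c>0$ and $n_0$ such that the following statements hold in model (2) for $n\ge n_0$, $\log^5n\le r\le n^c$, and every balanced product of size $\ell$.*

*(a) If $\rho\ge\big(\frac2{3(1-\gamma)}+\varepsilon\big)\frac rn$, then an algorithm that is given neither the product nor the corrupted locations recovers $L$ with probability at least $1-\varepsilon$.*

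*(b) If $\rho\le\big(\frac2{3(1-\gamma)}-\varepsilon\big)\frac rn$, then every measurable estimator equals $L$ with probability $o(1)$, even if it is given both.*

Part (a) is a case of the next theorem. Define
$$\alpha_*=\max\Big\{\frac2{d(1-\gamma)},\ \ \frac1{\sqrt d\,\mathcal I(1)},\ \ \sup_{0<\omega\le1}\frac{1+\sqrt{1-\omega}}{d\,\mathcal I(\omega)}\Big\}.\tag{4}$$

**Theorem 2.** *Fix $d$, $\ell$, $\varepsilon>0$, and a rotation-invariant error law with $\gamma<1$. There are $c>0$, $n_0$, and an algorithm with the following property. For $n\ge n_0$, $\log^5n\le r\le n^c$, $\rho\ge(\alpha_*+\varepsilon)r/n$, and every unknown balanced product of size $\ell$, it recovers the image (2) with probability at least $1-\varepsilon$.*

The first term of (4) is used in Section 3.4, the second in Section 3.2, and the third in Section 3.3.

It suffices to prove success w.h.p. along sequences on which $r=n^{o(1)}$ and $B$ converges. Indeed, if no $c$ and $n_0$ worked, there would be such a sequence with failure probability above $\varepsilon$. We assume this regime in Lemmas 1–6.

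### 3.1 | The sampling scheme

Put $\alpha=\alpha_*+\varepsilon/2$ and $\alpha'=\varepsilon/32$. By independent random assignment, extract from the observed pixels a main graph $\Omega$ of density $\alpha r/n$ and auxiliary graphs $\Omega_0,\dots,\Omega_{15}$ of density $\alpha'r/n$, all disjoint. W.o.p., all degrees are $1+o(1)$ times their means.

To *prune* a graph is to delete every edge on a cycle shorter than a given constant. W.h.p., no two such cycles meet, so each vertex loses at most two edges.

### 3.2 | The spectral estimate

By (4), there is a 1-filter $\psi$ of variance $\sigma^2$ such that
$$\kappa=\sqrt\alpha/\sigma,\qquad\theta=\kappa^2\sqrt d>1,\qquad q_0=\frac{\theta^2-1}{\theta^2+\kappa^2}>0.$$
Let $Y_k$ have entries $\psi(y_{ij})_k/(\sigma\sqrt{\alpha r})$ on $\Omega$ and zero elsewhere. Take the top $r$ left singular vectors of $Y=[Y_1,\dots,Y_d]$, multiply them by $\sqrt n$, and project each row onto the ball of radius $2\sqrt r$. Call the result $\tilde U$. Define $\tilde V$ in the same way from $[Y_1^\top,\dots,Y_d^\top]$. Estimate the product by
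$$\hat C_k=\frac1{q_0\alpha'n\sqrt r}\sum_{(i,j)\in\Omega_0}\psi(y_{ij})_k\,\tilde u_i^\top\tilde v_j.$$

A change of the two orthonormal bases rotates all later quantities and leaves the image estimates unchanged. In the analysis, we therefore use the basis $\Pi U(U^\top\Pi U)^{-1/2}$, where $\Pi$ projects onto the singular subspace, and similarly for $V$. Let $\nu_U$ and $\nu_V$ be the empirical laws of $(u_i,\tilde u_i)$ and $(v_j,\tilde v_j)$.

**Lemma 1.** *W.h.p. over $\Omega$, the following holds conditionally on $\Omega$. There are an event $\mathcal G$ of probability $1-o(1)$ and deterministic invariant laws $\bar\nu_U,\bar\nu_V$ of quality $q_0$, supported on pairs of vectors of norm at most $2\sqrt r$. For either side and each 1-Lipschitz $f$,*
$$\Pr\big(\mathcal G\cap\{|\nu(f)-\bar\nu(f)|>n^{-1/6}\}\big)\le\exp(-n^{1/10}).$$

**Lemma 2.** *There are matrices $\bar C_k=\bar B_k\otimes I_m$, deterministic given $\Omega$, such that w.h.p. $\|\hat C_k-\bar C_k\|\le n^{-1/7}$ and $\|\bar C_k-C_k\|=o(1)$. Moreover, w.h.p.,*
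$$\|\tilde U^\top U/n-\sqrt{q_0}\,I\|=o(1),\qquad\frac1n\sum_i|\tilde u_ix|^4\le K|x|^4\quad\text{for all }x,\tag{5}$$
*and likewise for $\tilde V$.*

### 3.3 | Message passing

Suppose that a vertex $a$ receives messages of quality $q$ from $D\sim\alpha r$ neighbors. Let $\sqrt rA$ be their stack, and let $y\in\mathbb R^{d\times D}$ contain the corresponding pixels. Starting from $w^0=0$, $G^{-1}=0$, and $p_0=0$, compute
$$\begin{aligned}G^t&=\psi_t\Big(y-(w^t\hat C^a_kA^\top)_{k\le d}+\frac{p_t}{d\alpha}G^{t-1}\Big),\\ x^{t+1}&=w^t+\frac1{d\alpha}\sum_kG^t_kA(\hat C^a_k)^\top,\qquad w^{t+1}=p_{t+1}x^{t+1}.\end{aligned}\tag{6}$$
Here $\psi_t$ is a $(1-qp_t)$-filter of variance $\sigma_t^2$, applied to each column, and
$$\frac{p_{t+1}}{1-p_{t+1}}=\frac{d\alpha q}{\sigma_t^2}.$$
After a fixed number $T$ of steps, the outgoing message is $\sqrt{p_T/q}\,x^T$.

**Lemma 3.** *Run (6) with $\bar C$ in place of $\hat C$, for any fixed $\alpha>0$. Suppose that the incoming pairs $(z_b,\mu_b)$ are invariant, have quality $q$ uniformly in $b$, and have norm $O(\sqrt r)$ w.o.p. Suppose also that they, $z_a$, and the errors on their edges to $a$ are independent. Then $z_a$ and the outgoing message form an invariant pair of quality $p_T$, with convergence w.o.p.*

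Fix $1<\lambda_0<\alpha/\alpha_*$. By (4), the filters can be chosen so that
$$\frac{p_{t+1}}{1-p_{t+1}}\ge\frac{\lambda_0q}{1-\sqrt{qp_t}}.$$
While $p_t\le q$, the right side is positive and at least $\lambda_0p_t/(1-p_t)$. Hence $p_t>q$ after finitely many steps. One more step gives
$$\frac{p_T}{1-p_T}\ge\lambda_0\frac q{1-q}.\tag{7}$$

One *run*, indexed by $h\in\{1,\dots,15\}$, proceeds as follows. Each vertex first applies one step of (6), with $\alpha'$ and $q_0$, to the spectral rows of its neighbors in $\Omega_h$. This gives its initial message. Next, prune $\Omega$ to girth greater than $2t_*+4$, and let $N(a)$ denote neighborhoods in the pruned graph. In each of $t_*$ rounds, compute $\mu_{a\to b}$ by (6) from the preceding messages $\mu_{b'\to a}$, $b'\in N(a)\setminus\{b\}$. The run gives vertex $a$ the stack of its final incoming messages.

Given $\eta>0$, let $M_a$ be one of the fifteen stacks that is within $2\eta\sqrt r$, in spectral norm, of at least eight of them.

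**Lemma 4.** *For every $\eta>0$, there is a constant $t_*$ such that w.h.p. $\|M_a-Z_{N(a)}\|\le3\eta\sqrt r$ for all vertices $a$.*

### 3.4 | Convex refinement

For $X=(X_U,X_V,X_C)$, let $\Phi(X)$ be the image (2) formed from these factors and these $d$ matrices of size $r\times r$. Let $J_X$ be the derivative of $\Phi$, and put $J=J_{(U,V,C)}$. For an increment $\Delta$ with vertex rows $\Delta_a$, and an image $H$ on an edge set $E$, define
$$\|\Delta\|_\diamond=\Big(\frac1n\sum_a\big(|\Delta_a|/\sqrt r\big)^{4/3}\Big)^{3/4}+\frac{\|\Delta_C\|_F}{\sqrt r},\qquad\|H\|_E=\Big(\frac1{nr}\sum_{e\in E}|H_e|^{4/3}\Big)^{3/4}.$$
Let $\Gamma\subset\Omega$ be the set of clean edges.

**Lemma 5.** *There is $c_0>0$ such that, w.h.p., $\|J\Delta\|_\Gamma\ge c_0\|\Delta\|_\diamond$ for every $\Delta$ with $\tilde U^\top\Delta_U=\tilde V^\top\Delta_V=0$.*

Let $\mathcal X$ be the convex set of all $X$ that satisfy, for all $a$ and $k$,
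$$\|X_{N(a)}-M_a\|\le4\eta\sqrt r,\qquad\|X_{C,k}-\hat C_k\|\le\eta,\qquad\tilde U^\top X_U=\tilde V^\top X_V=n\sqrt{q_0}\,I.$$
Choose $X^0\in\mathcal X$. Let $E$ consist of the edges of the pruned main graph on which $|y_e-\Phi(X^0)_e|\le\sqrt\eta$.

Given $X^t$, form $E_t$ by removing from $E$ each edge whose residual $|y_e-\Phi(X^t)_e|$ is among the $\lceil\sqrt\tau r\rceil$ largest at both endpoints. Set
$$X^{t+1}\in\operatorname*{argmin}_{X\in\mathcal X}\big\|y-\Phi(X^t)-J_{X^t}(X-X^t)\big\|_{E_t}.\tag{8}$$

**Lemma 6.** *If $\tau$, and then $\eta$, are small enough constants, then w.h.p. there is $X^*\in\mathcal X$ with $\Phi(X^*)=L$ and $\|X^{t+1}-X^*\|_\diamond\le\frac12\|X^t-X^*\|_\diamond$ for all $t$.*

### 3.5 | The key steps

Lemma 5 fixes $c_0$. Lemma 6 then fixes $\tau$ and $\eta$, and Lemma 4 fixes $t_*$. None of these constants depends on the balanced product. By Lemma 6, the images $L^t=\Phi(X^t)$ recover $L$. This proves Theorem 2.

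Appendix A.6 shows that (3) implies $\alpha_*=2/(3(1-\gamma))$ and proves the converse. Theorem 1 follows.

## 4 | EXAMPLES

### 4.1 | Color products

Theorem 1 applies to the following images, without being told which kind is present.

- The imaginary part of a Gaussian quaternion matrix product of rank $m$. Here $\ell=4$.
- Gaussian tensors of tubal rank $m$ with three slices. Here $\ell=3$, and the product is circular convolution.
- Sums of rank-one images colored in equal numbers from a palette $w_1,\dots,w_\ell\in\mathbb R^3$, where $|w_i|^2=3$ and $\sum_iw_i^\top w_i=\ell I$. Here the $B_k$ are diagonal.
- Images generated by any three orthogonal matrices $B_k$ that are mutually orthogonal in the trace inner product.

Without errors, (4) gives $\alpha_*=\max\{2/d,1/\sqrt d\}$. This equals the counting bound precisely for $d\le4$.

### 4.2 | Gaussian errors

Each channel of $L$ has variance one. For Gaussian errors of standard deviation $\varsigma$ per channel, (3) holds if $\gamma/(1-\gamma)\le\varsigma^3/381$. This permits 14% corruption for $\varsigma=4$ and 57% for $\varsigma=8$.

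The number of channels matters. When the prediction error has variance $\omega$, a fraction of about $\omega^{d/2}$ of the errors cannot be recognized. The last term of (4) tolerates a loss of order $\omega$.

**Proposition 1.** *For $d\le2$, $0<\gamma<1$, and Gaussian errors of any fixed positive variance, $\alpha_*>2/(d(1-\gamma))$.*

This concerns the rate (4). It is not a lower bound for other algorithms.

### 4.3 | The comparison

Near the threshold of Theorem 1, every column has about $2r/3$ clean pixels. Some nonzero vector $Ux$ therefore vanishes on all clean pixels of a given column. Add it to one channel of that column.

The clean data do not change, and every channel still has its columns in the range of $U$. Hence each channel, the $n\times3n$ unfolding, and the pure quaternion matrix still have rank at most $r$. These are the three notions of rank compared in [8]. Our algorithm also uses the fact that the channels share a row space.

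## 5 | CONCLUSION

For Gaussian factors, an unknown balanced three-channel product of fixed size, ranks between $\log^5n$ and $n^c$, and rotation-invariant errors satisfying (3), efficient recovery is possible as soon as the clean data exceed the number of parameters by a fixed proportion. The result is asymptotic, and we make no claim about natural images. Products of growing size, ill-conditioned factors, and adversarial errors are not covered.

## REFERENCES

1. Candès EJ, Recht B. Exact matrix completion via convex optimization. Found Comput Math. 2009.
2. Candès EJ, Li X, Ma Y, Wright J. Robust principal component analysis? J ACM. 2011.
3. Keshavan RH, Montanari A, Oh S. Matrix completion from a few entries. IEEE Trans Inf Theory. 2010.
4. Hariri E. Optimal matrix completion. arXiv:2611.40571. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
5. Yan H, Cao Y, Tong Y, et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
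6. Donoho DL, Gavish M, Montanari A. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. Proc Natl Acad Sci USA. 2013.
7. Kabashima Y, Krzakala F, Mézard M, Sakata A, Zdeborová L. Phase transitions and sample complexity in Bayes-optimal matrix factorization. IEEE Trans Inf Theory. 2016.
8. Jia Z, Ng MK, Song G-J. Robust quaternion matrix completion with applications to image inpainting. Numer Linear Algebra Appl. 2019;26:e2245.
9. Chen J, Ng MK. Color image inpainting via robust pure quaternion matrix completion: error bound and weighted loss. SIAM J Imaging Sci. 2022.
10. Jiang JQ, Ng MK. Exact tensor completion from sparsely corrupted observations via convex optimization. arXiv:1708.00601.
11. Benaych-Georges F, Nadakuditi RR. The singular values and vectors of low rank perturbations of large rectangular random matrices. J Multivar Anal. 2012.
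12. Saade A, Krzakala F, Zdeborová L. Matrix completion from fewer entries: spectral detectability and rank estimation. NIPS. 2015.
13. Gamarnik D, Li Q, Zhang H. Matrix completion from O(n) samples in linear time. COLT. 2017.
14. Donoho D, Montanari A. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab Theory Relat Fields. 2016.
15. Mondelli M, Venkataramanan R. Approximate message passing with spectral initialization for generalized linear models. AISTATS. 2021.
16. Abbe E, Fan J, Wang K, Zhong Y. Entrywise eigenvector analysis of random matrices with low expected rank. Ann Stat. 2020.
17. Yi X, Park D, Chen Y, Caramanis C. Fast algorithms for robust PCA via gradient descent. NIPS. 2016.
18. Charisopoulos V, Chen Y, Davis D, Díaz M, Ding L, Drusvyatskiy D. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. Found Comput Math. 2021.
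19. Peled Y, Peleg N. On the rigidity of random graphs in high-dimensional spaces. Preprint. 2024.
20. Ledoux M. The concentration of measure phenomenon. American Mathematical Society; 2001.
21. Bandeira AS, Boedihardjo MT, van Handel R. Matrix concentration inequalities and free probability. Invent Math. 2023.
22. Brailovskaya T, van Handel R. Universality and sharp matrix concentration inequalities. Geom Funct Anal. 2024. arXiv:2201.05142.
23. Gerbelot C, Berthier R. Graph-based approximate message passing iterations. Inf Inference. 2023. arXiv:2109.11905.

## APPENDIX

### A.1 | Proof of Lemma 3

We prove a comparison principle for two kinds of rule at a vertex: the iteration (6), and the linear sums $\sum_bY_{k,ab}\mu_b$.

**Stability.** Suppose that $z_a$ and all input stacks have norm $O(\sqrt r)$. The filters are bounded, so all iterates have norm $O(\sqrt r)$.

Now change the data of $\delta r$ neighbors arbitrarily, keeping these norm bounds. Change $z_a$ and the remaining stacks by at most $\delta\sqrt r$ in norm, and change $\bar C$ by at most $\delta$. The exceptional columns of $G^t$ change by $O(\sqrt{\delta r})$ in total. The other columns are controlled by the Lipschitz property. By induction, the output changes by $O(\sqrt{\delta r})$.

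**Comparison principle.** Let each neighbor supply an invariant tuple $(z_b,\mu_b,\dots)$ of fixed length and of norm $O(\sqrt r)$ w.o.p. Assume independence as in Lemma 3, and assume that the block Gram matrices converge in probability, uniformly in $b$. Suppose that the block Gram matrices of $z_a$ and the outputs converge in probability when the inputs are invariant Gaussian tuples with this limit. Then they have the same limit, w.o.p., for the given inputs.

For Gaussian inputs, this follows from stability and (T1), with $t=\delta\sqrt r$ and $h=\delta r$.

For general inputs, arrange the blocks of the $b$th tuple as the rows of a matrix with $m$ columns. By invariance, this matrix is $T_bO_b$, where $T_b$ is the square root of its Gram matrix and $O_b$ is an independent uniform orthonormal frame. Couple it to a Gaussian tuple $T_b^\circ O_b$.

By Chernoff's inequality, w.o.p. $\|T_b-T_b^\circ\|\le\delta\sqrt r$ for all but $\delta r$ indices. A stack of $O(m)$ independent uniform unit vectors in $\mathbb R^m$ has norm $O(1)$ w.o.p. Hence all input stacks have norm $O(\sqrt r)$. Off the exceptional indices, the coupled stacks differ by $O(\delta\sqrt r)$. Stability proves the principle.

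**The Gaussian case of (6).** By stability, we may use $C^a$ in place of $\bar C^a$. We drop the index $a$. For Gaussian inputs,
$$N=y-\sqrt q\,(zC_kA^\top)_k$$
is independent of $A$ given $z$. Its columns are independent copies of $s$ plus a centered Gaussian vector. The covariance of that vector tends to $(1-q)I$, because $zC_kC_l^\top z^\top/r\to\delta_{kl}$.

Put $E^t=((w^t-\sqrt qz)C_k)_k$. By (1), iteration (6) becomes
$$H^t=E^tA^\top-\frac{p_t}{d\alpha}G^{t-1},\qquad G^t=\psi_t(N-H^t),\qquad R^{t+1}=G^tA+\alpha E^t,$$
$$x^{t+1}=\sqrt q\,z+\frac1{d\alpha}\sum_kR^{t+1}_kC_k^\top.$$
We apply (T3) conditionally on $z$ and $N$. The trace identity in (1) gives $b_t=p_tI/(d\alpha)$ exactly. The required limits exist by (1) and the law of large numbers.

Assume inductively that $H^t_\circ$ has column covariance $q(1-p_t)I$, as it does for $t=0$. Then the columns of $N-H_\circ^t$ have the limiting law of $s+\sqrt{1-qp_t}\,g$. Thus $a_t\to-\alpha I$, and the Lipschitz bounds allow us to replace $a_t$ by this limit. By rotation invariance, $R_\circ^{t+1}$ has column covariance $\alpha\sigma_t^2I$.

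By (1), $x^{t+1}$ therefore has the block Gram limits of $\sqrt qz$ plus independent Gaussian noise of covariance $\sigma_t^2I/(d\alpha)$. This variance equals $q(1-p_{t+1})/p_{t+1}$. The induction continues, and the output has quality $p_T$.

Finally, (6) commutes with the action of $I_\ell\otimes Q$, so the output pair is invariant. □

### A.2 | Proof of Lemmas 1 and 2

We treat $U$; the argument for $V$ is the same. W.o.p., $z_aC^a_k(C^a_l)^\top z_a^\top/r\to\delta_{kl}$ and $|z_a|\le2\sqrt r$ at every vertex. Also, $\sum_bY_{k,ab}Y_{l,ab}\to\delta_{kl}$ at every vertex.

**Step 1. There are at most $r$ large singular values.** Apply (T2), given $Z$, to $Y-\mathbb E[Y\mid Z]$. The summands have norm $O(r^{-1/2})$. The two variance norms are at most $d+o(1)$ and $1+o(1)$. Hence this matrix has norm at most $\sqrt d+1+o(1)$.

Put $\bar\psi(x)=\mathbb E\psi(x+s)$, and write
$$\bar\psi(L_{ij})=A_iL_{ij}+F_{ij},\qquad A_i=\mathbb E[\nabla\bar\psi(L_{ij})\mid u_i]=I+o(1).$$
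As a function of $v_j$, the remainder $F_{ij}$ is odd and orthogonal to all linear functions. Its Hermite expansion therefore starts in degree three. It depends only on the projection of $v_j$ onto $\operatorname{span}_k\{u_iC_k\}$.

For distinct rows, the cosines between these spans are $O(\sqrt{\log n/r})$ w.h.p. The corresponding remainders have covariance $O((\log n/r)^{3/2})$. The columns of $F$ are independent given $U$, so each channel satisfies
$$\mathbb E\big[\operatorname{tr}(F_kF_k^\top)^2\mid U\big]\le K\big(n^3+n^4(\log n/r)^3\big).$$
Thus $\|F_k\|=o(n/\sqrt r)$ w.h.p. Each channel of $L$ has norm $O(n/\sqrt r)$. It follows that
$$\mathbb E[Y\mid Z]=\frac\kappa nU[C_1V^\top,\dots,C_dV^\top]+o(1)$$
in spectral norm. Hence $H=YY^\top$ is bounded, and its $(r+1)$st eigenvalue is at most $(\sqrt d+1)^2+o(1)$.

**Step 2. Nonbacktracking sums.** For a fixed number of steps, we may prune $\Omega$, which changes $Y$ by $o(1)$. Starting from $\mu^0_{i\to j}=u_i$, define
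$$\mu^t_{j\to i,k}=\sum_{i'\ne i}Y_{k,i'j}\,\mu^t_{i'\to j},\qquad\mu^{t+1}_{i\to j}=\sum_{j'\ne j}\sum_kY_{k,ij'}\,\mu^t_{j'\to i,k}.$$
Let $V_t$ and $U_{t+1}$ be the same sums with no neighbor omitted. Put $U_0=U$ and $V_{-1}=0$.

For Gaussian inputs, condition on $z_a$ and on the $d$ linear forms $L_{ab}$ of each $z_b$. Gaussian integration by parts shows that, up to $o(\sqrt r)$,
$$\sum_bY_{k,ab}\mu_b=\kappa\,z_aC^a_k\,\mathbb E[z_b^\top\mu_b]+\text{noise}.$$
The noise is Gaussian with covariance $\mathbb E[\mu_b^\top\mu_b]$ and is independent over $k$.

By the comparison principle and (1), each row of $U_t$ therefore has, w.o.p., the block Gram limits of $a_tu+\sqrt{b_t}\,g'$. Here $g'$ is an independent standard Gaussian vector, and
$$a_t=(\kappa^2d)^t,\qquad b_0=0,\qquad b_{t+1}=d\big(b_t+(1+\kappa^2)a_t^2\big).$$
Since $\theta>1$, we have $1+b_t/a_t^2\to1/q_0$.

Omitting one neighbor changes a message by $O(1)$. Hence
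$$Y^\top U_t=V_t+V_{t-1},\qquad YV_t=U_{t+1}+dU_t,$$
up to $o(\sqrt{nr})$ in Frobenius norm. To the same accuracy, $U_t=P_t(H)U$, where
$$P_0=1,\qquad P_1=x-d,\qquad P_{t+1}=(x-d-1)P_t-dP_{t-1}.$$

**Step 3. The outlier eigenvalues.** Given $\Omega$, each entry of $U^\top P_t(H)U/n$ is an average of functions of neighborhoods of bounded radius. Its variance is $n^{-1+o(1)}$. By invariance, the mean matrix has the form $T\otimes I_m$. Step 2 identifies $T$, and so
$$\|U^\top P_t(H)U/n-a_tI\|\to0.$$
Thus there is a compactly supported probability measure $\pi$ with $\int P_t\,d\pi=a_t$, such that for every continuous $f$,
$$\Big\|U^\top f(H)U/n-\Big(\int f\,d\pi\Big)I\Big\|\to0\quad\text{in probability}.\tag{A1}$$

The generating function $\sum_tP_t(x)\xi^t=(1+\xi)/(1-(x-d-1)\xi+d\xi^2)$ gives
$$\int\frac{d\pi(x)}{\zeta-x}=\frac\xi{(1+\xi)(1-\kappa^2d\xi)},\qquad\zeta=\frac{(1+\xi)(1+d\xi)}\xi.$$
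The punctured disc $0<|\xi|<d^{-1/2}$ corresponds to the complement of the interval $[(\sqrt d-1)^2,(\sqrt d+1)^2]$. Outside this interval, $\pi$ therefore consists of one atom. It lies at $\lambda=(1+\kappa^2d)(1+\kappa^{-2})$, above the interval, and has mass $q_0$.

Together with Step 1 and (A1), this shows that the top $r$ eigenvalues tend to $\lambda$, and that $U^\top\Pi U/n\to q_0I$.

On the interval, $|P_t|\le K(t+1)d^{t/2}$, whereas $a_t=\theta^td^{t/2}$. Thus $q_0P_t/a_t$ tends to the indicator of $\lambda$ in $L^2(\pi)$. Before its rows are projected, $\tilde U$ is consequently within $\delta\sqrt{nr}$ of $\sqrt{q_0}\,U_t/a_t$ in Frobenius norm, for any $\delta$ and a large fixed $t$. By Step 2, all but $o(n)$ pairs $(u_i,\tilde u_i)$ have block Gram matrices within $o(1)$ of those of quality $q_0$.

**Step 4. Delocalization.** Let $\mathbf Y$ be the symmetric dilation of $Y$, and let $W$ contain its top $r$ orthonormal eigenvectors. Write $|W_a|$ for the Frobenius norm of the one or $d$ rows belonging to vertex $a$.

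Approximate $\Pi$ in spectral norm by a fixed polynomial $f(H)$. The rows of $f(H)U$ and $Y^\top f(H)U$ have norm $n^{o(1)}$. Hence $\max_a|W_a|=o(1)$.

Let $\mathbf Y^{(a)}$ be obtained by zeroing vertex $a$, and let $W^{(a)}$ contain its top $r$ eigenvectors. Testing on the range of $W$ shows that its top $r$ eigenvalues are at least $\sqrt\lambda-o(1)$. Since $W^{(a)}_a=0$, the Davis–Kahan theorem bounds the Frobenius distance between the two spectral projectors by $K\chi_a$, where $\chi_a=|\sum_b\mathbf Y_{ab}W_b^{(a)}|$. In particular,
$$|W_a|\le K\chi_a,\qquad|W^{(a)}_b|\le|W_b|+K\chi_a.$$
The neighborhood of $a$ is independent of $W^{(a)}$, and $\sum_b|W_b^{(a)}|\le\sqrt{2nr}$. Bernstein's inequality gives, w.h.p. for all $a$,
$$\chi_a\le\frac{Kr}{\sqrt n}+\frac{K\log n}{\sqrt r}\max_b|W^{(a)}_b|.$$
These inequalities imply $\max_a|W_a|\le Kr/\sqrt n$.

**Step 5. Concentration.** Fix a typical $\Omega$. Let $\mathcal G$ be the event that $\max_a|z_a|\le2\sqrt r$ and that the spectral gap, overlap, quality, and delocalization conclusions hold on both sides, with tolerances tending slowly to zero. This event is invariant. Therefore $\bar\nu_U=\mathbb E[\nu_U\mid\mathcal G]$ is invariant and has quality $q_0$.

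Take two points of $\mathcal G$ whose matrices $Z$ differ by $t$ in Frobenius norm and whose errors differ on $h$ edges. Their matrices $\mathbf Y$ differ by $n^{o(1)}(t+\sqrt h)$ in Frobenius norm. By sparsity and Step 4,
$$\|(\mathbf Y-\mathbf Y')W\|_F\le n^{-1/2+o(1)}(t+\sqrt h).$$
The Davis–Kahan theorem gives the same bound for $\|\Pi-\Pi'\|_F$. Since $s_{\min}(\Pi U)\ge c\sqrt n$, the Lipschitz bound for polar factors gives $\|\tilde U-\tilde U'\|_F\le n^{o(1)}(t+\sqrt h)$.

Thus $\nu_U(f)$ changes by at most $n^{-1/2+o(1)}(t+\sqrt h)$. Apply (T1), with $t=n^{0.3}$ and $h=n^{0.6}$, to the two halves of $\mathcal G$ determined by a median of $\nu_U(f)$. On $\mathcal G$, the deviation from the median exceeds $n^{-1/5+o(1)}$ with probability at most $\exp(-n^{1/5-o(1)})$. The mean $\bar\nu_U(f)$ is equally close to the median. This proves Lemma 1. □

**Replacement principle.** Consider $\exp(n^{o(1)})$ functions, deterministic given $\Omega$. Suppose that their numbers of variables, the sizes of those variables, and their Lipschitz constants are all $n^{o(1)}$. W.h.p., integrating any of their pair arguments against $\nu$ instead of $\bar\nu$ changes their values by at most $n^{-1/6+o(1)}$, uniformly in the other variables.

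For one argument, this follows from Lemma 1 and a $1/n$-net, of size $\exp(n^{o(1)})$, for the other variables. For several arguments, replace them one at a time.

*Proof of Lemma 2.* An invariant vector of norm at most $2\sqrt r$ has bounded fourth moments in every unit direction. Also, $\int\tilde u^\top u\,d\bar\nu_U=\mathbb E\langle\!\langle\tilde u,u\rangle\!\rangle\otimes I_m$. The replacement principle gives (5).

Define
$$\bar C_k=\frac{\sqrt r}{q_0}\iint\bar\psi_k\big((uC_lv^\top/\sqrt r)_l\big)\,\tilde u^\top\tilde v\;d\bar\nu_U\,d\bar\nu_V.$$
Given the main data and $Z$, the estimate $\hat C_k$ is a sum of independent terms. By Chebyshev's inequality, it is w.h.p. within $n^{-1/3}$ of the same integral against $\nu_U\otimes\nu_V$. Replacement gives $\|\hat C_k-\bar C_k\|\le n^{-1/7}$.

By invariance, $\bar C_k=\bar B_k\otimes I_m$, where $\bar B_k$ is the same integral with $\langle\!\langle\tilde u,\tilde v\rangle\!\rangle$ in place of $\tilde u^\top\tilde v$. Use the frame representation of A.1. The cross Gram matrices of $(u,\tilde u)$ and $(v,\tilde v)$, multiplied by $\sqrt r$, have bounded moments and the same Gaussian limit as for Gaussian pairs. Integration by parts and $\mathbb E\nabla\bar\psi(g)=I$ give $\bar B_k-B_k\to0$. □

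### A.3 | Proof of Lemma 4

Fix a typical $\Omega$ and a vertex $a$. Consider first an *ideal run* on the tree around $a$. It uses $\bar C$. Each vertex has an independent $\operatorname{Bin}(n,\alpha'r/n)$ number of auxiliary edges. Each such edge carries an independent error and an independent pair drawn from the appropriate $\bar\nu$.

Distinct branches of the tree are independent. Lemma 3 therefore applies to the initial messages, which have positive quality, and then to every round. By (7), the final quality is as close to one as we wish if $t_*$ is large.

The differences $z_b-\mu_{b\to a}$, $b\in N(a)$, are independent and invariant. W.o.p., their norms are an arbitrarily small multiple of $\sqrt r$. By the frame representation, their stack has norm at most $\eta\sqrt r/3$ w.o.p. Markov's inequality now shows that w.h.p. the factors and the main errors have the following property. For every $a$, the conditional probability that the ideal run violates this bound is at most $1/n$.

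Let $F$ be a Lipschitz cutoff of the norm of the stack error, with values in $[0,1]$. Take it to be zero below $\eta\sqrt r/3$ and one above $2\eta\sqrt r/3$.

For fixed auxiliary degrees of order $r$, it is a function of $n^{o(1)}$ variables. When the factor rows and spectral rows have norm at most $2\sqrt r$, all iterates and the Lipschitz constant of $F$ are $n^{o(1)}$. The filters have compact support, so the errors may be truncated at size $n^{o(1)}$ without changing $F$.

There are $\exp(n^{o(1)})$ choices of $a$ and of the degrees. By the replacement principle, drawing the pairs from $\nu$ changes the conditional mean of $F$ by at most $n^{-1/6+o(1)}$.

In an actual run, condition also on the earlier auxiliary graphs and their errors. The new edges at the tree can be coupled to independent binomial numbers of independent uniform neighbors, with failure probability $n^{-1+o(1)}$. Uniform neighbors supply exactly draws from $\nu$. Replacing $\bar C$ by $\hat C$ changes the stack by $n^{-1/7+o(1)}$.

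Hence each run has stack error above $\eta\sqrt r$ at $a$ with conditional probability at most $n^{-1/7}$. Eight of the fifteen runs do so with probability $O(n^{-8/7})$. W.h.p., every vertex therefore has at least eight accurate stacks. Then $M_a$ exists and is within $2\eta\sqrt r$ of an accurate one. □

### A.4 | Proof of Lemma 5

Let $\Lambda_a$ be the $d\times r$ matrix with rows $z_aC^a_k/\sqrt r$. By (1), $\mathbb E\Lambda_a^\top\Lambda_a=(d/r)I$. We have
$$(J\Delta)_{ab}=\Delta_a\Lambda_b^\top+\Delta_b\Lambda_a^\top+\Phi(U,V,\Delta_C)_{ab}.$$
The graph $\Gamma$ is independent of $Z$. Its mean degree is $\alpha_0r$, where $d\alpha_0>2$. Gaussian norm bounds give, w.o.p.,
$$\Big\|\sum_{b:\,ab\in\Gamma}\Lambda_b^\top\Lambda_b\Big\|\le K,\qquad\sum_{e\in\Gamma}|(J\Delta)_e|^2\le K|\Delta|_2^2,\tag{A2}$$
where $|\Delta|_2^2=\sum_a|\Delta_a|^2+n\|\Delta_C\|_F^2$.

**Step 1. One vertex.** Let $\Xi$ stack $D$ independent matrices $\Lambda_b$ from one side, with $dD/r\to\beta>1$, and put $S=\Xi^\top\Xi$. By (1), $\mathbb E\Xi^\top\Xi=(dD/r)I$ and $\mathbb E\Xi\Xi^\top=I$.

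Let $M$ be deterministic and bounded. In the Wick expansion of $\mathbb E\operatorname{tr}(MS^j)/r$, only planar pairings survive in the limit. They are evaluated by removing adjacent pairs, using the two identities above. Polynomial approximation and Gaussian concentration then give, w.o.p. for continuous $f$,
$$\frac1r\operatorname{tr}(Mf(S))-\frac{\operatorname{tr}M}r\int f\,d\mathrm{MP}_\beta\to0.\tag{A3}$$
Here $\mathrm{MP}_\beta$ is the Marchenko–Pastur law on $[(\sqrt\beta-1)^2,(\sqrt\beta+1)^2]$.

Set aside a small fixed fraction of the $\Lambda_b$. By (A3), the rest give a matrix that is bounded below on the complement of a subspace of dimension $o(r)$. The independent part set aside is bounded above, and w.h.p. it is bounded below on that subspace. Hence $s_{\min}(\Xi)\ge2c$ w.h.p. By Gaussian concentration, $s_{\min}(\Xi)\ge c$ with probability $1-e^{-c'r}$.

A union bound shows that, for a small $\tau_0$, such a bound survives the deletion of any $2\tau_0r$ of the $\Lambda_b$. Given $w$, delete any $\tau_0r$ indices, and also the $\tau_0r$ largest values of $|w\Lambda_b^\top|$. The remaining values are at most $K|w|/\sqrt r$, and their squares sum to at least $c|w|^2$. Thus, w.o.p., for all $w$ and all sets $N$ that omit at most $\tau_0r$ indices,
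$$\sum_{b\in N}|w\Lambda_b^\top|^{4/3}\ge c\,r\,(|w|/\sqrt r)^{4/3}.\tag{A4}$$

The first two negative moments of $\mathrm{MP}_\beta$ are $1/(\beta-1)$ and $\beta/(\beta-1)^3$. Put $S'=S-\Lambda_b^\top\Lambda_b$. Then
$$Q_b:=\Lambda_bS^{-1}=(I+\Lambda_bS'^{-1}\Lambda_b^\top)^{-1}\Lambda_bS'^{-1}.$$
Concentration of quadratic forms, (A3), and (1) give, w.o.p.,
$$\|Q_b\|^2\to\frac1{\beta(\beta-1)}.\tag{A5}$$

**Step 2. There are few small singular values.** Split $\Gamma$ at random into $\Gamma_1$ and $\Gamma_2$, with mean degrees $\alpha_1r$ and $\alpha_2r$, where $\beta=d\alpha_1>2$ and $\alpha_2>0$. Let $J_1$ be the restriction of $J$ to $\Gamma_1$ and to increments with $\Delta_C=0$, with Euclidean norms. We claim that for every $\delta>0$ there is $t_\delta>0$ such that w.h.p. at most $\delta nr$ singular values of $J_1$ are below $t_\delta$.

Prune $\Gamma_1$ to girth greater than $2k$. On the tree rooted at any vertex, least squares over the children $b$ of $a$ gives the identity
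$$\Delta_a=\sum_b\big((J_1\Delta)_{ab}-\Delta_b\Lambda_a^\top\big)Q_b.$$
Substituting $k$ times gives $I=TJ_1+R$. Up to sign, the block of $R$ belonging to a path $a_0,\dots,a_k$ is
$$\Lambda_{a_{k-1}}^\top Q_{a_k}\cdots\Lambda_{a_1}^\top Q_{a_2}\,\Lambda_{a_0}^\top Q_{a_1}.$$

Fix $\vartheta$ with $1/(\beta-1)<\vartheta<1$. Replace each $Q_b$ by zero if its squared norm exceeds the limit (A5) by a small fixed amount. W.o.p., this changes nothing.

To bound the expected squared Frobenius norm of the block, remove $Q_{a_1}$ using its spectral norm. Then average over $z_{a_0}$, which occurs only in $\Lambda_{a_0}$ and contributes a factor $d/r$. Repeat along the path. There are $(1+o(1))\beta r/d$ choices at each step. The blocks of $T$ are treated in the same way. Hence
$$\mathbb E\|R\|_F^2\le2nr\vartheta^k,\qquad\mathbb E\|T\|_F^2\le2nr/(1-\vartheta).$$
Both quantities are sums of functions of neighborhoods of bounded radius. By Chebyshev's inequality, twice these bounds hold w.h.p.

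Apply $I=TJ_1+R$ to the right singular vectors with singular value below $t$. Their number is at most $2\|R\|_F^2+2t^2\|T\|_F^2$. Taking $k$ large and $t$ small proves the claim.

**Step 3. Small sets of vertices.** For a vertex set $\mathcal S$, let $\Delta_{\mathcal S}$ keep only the rows in $\mathcal S$, with zero third component. We claim that for every $\zeta>0$ there is $\delta>0$ such that, w.h.p.,
$$\|\Delta_{\mathcal S}\|_\diamond\le K\|J\Delta\|_\Gamma+\zeta\|\Delta\|_\diamond\qquad\text{for all }\Delta\text{ and all }|\mathcal S|\le\delta n.\tag{A6}$$

Fix $\tau_1<\tau_0/2$. The probability that some $j$ vertices span more than $\tau_1rj$ edges is at most
$$\big[(2en/j)\,(Kj/(\tau_1n))^{\tau_1r}\big]^j.$$
For small $\delta$, w.h.p. this happens for no $j\le2\delta n$.

Enlarge $\mathcal S$ by repeatedly adding a vertex with more than $2\tau_1r$ neighbors in the current set. By the edge bound, the process stops before the set doubles. Every subgraph of the enlarged set has a vertex of degree at most $2\tau_1r$. Its edges can therefore be oriented with outdegree at most $2\tau_1r$. Orient the boundary edges inward; the same outdegree bound holds outside.

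Apply (A4) to the incoming edges of each $a$ in the enlarged set, and use
$$\Delta_a\Lambda_b^\top=(J\Delta)_{ab}-\Delta_b\Lambda_a^\top-\Phi(U,V,\Delta_C)_{ab}.$$
By (A2), Hölder's inequality, and the outdegree bound, the second term contributes at most $K\tau_1^{1/4}\|\Delta\|_\diamond$. The third is summed over at most $K\delta nr$ edges and contributes at most $K\delta^{1/4}\|\Delta\|_\diamond$. This proves (A6).

**Step 4. All pixels.** Write $\|H\|_{\rm all}=(n^{-2}\sum_{i,j}|H_{ij}|^{4/3})^{3/4}$. Row by row and column by column, $\|J\Delta\|_{\rm all}\le K\|\Delta\|_\diamond$.

Now let $\Delta$ satisfy the constraints of Lemma 5, and put $H=J\Delta$. Then
$$\tilde U^\top H_k\tilde V=(\tilde U^\top U)\,\Delta_{C,k}\,(V^\top\tilde V)/\sqrt r.$$
By (5) and Minkowski's inequality, $n^{-2}\sum_{i,j}|\tilde u_iG\tilde v_j^\top|^4\le K\|G\|_F^4$ for all $G$. Hölder's inequality gives $\|\Delta_C\|_F/\sqrt r\le K\|H\|_{\rm all}$.

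After we subtract $\Phi(U,V,\Delta_C)$ from $H$, the $j$th column of $\tilde U^\top H_k$ is $(\tilde U^\top U)C_k\Delta_j^\top/\sqrt r$. By (1), (5), and Hölder's inequality, the $4/3$-mean of the $j$th column controls $|\Delta_j|/\sqrt r$. Rows are symmetric. Hence $\|J\Delta\|_{\rm all}\ge c_1\|\Delta\|_\diamond$.

Suppose that $\|\Delta\|_\diamond=1$ and $\|J\Delta\|_\Gamma\le t$, with $t$ small. By (A6), deleting a small fixed fraction of the largest rows changes $J\Delta$ by at most $c_1/4$ in $\|\cdot\|_{\rm all}$. The remaining rows are $O(\sqrt r)$, so the remaining image has bounded mean square. Hölder's inequality now gives
$$|(J\Delta)_{ij}|\ge c_1/4\quad\text{on at least }c_2n^2\text{ pixels},\tag{A7}$$
where $c_2>0$ does not depend on $t$.

**Step 5. Conclusion.** Take $\delta<c_2/2$ small, and then $t$ much smaller. Let $\Delta'$ be $\Delta$ with its $\delta n$ largest rows set to zero. It has three properties:

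1. $|\Delta'|_2\le K\delta^{-3/4}\sqrt{nr}$.
2. $|J\Delta'|\ge c_1/4$ on at least $c_2n^2/2$ pixels, by (A7).
3. $|J\Delta'|\le\sqrt t$ on all but $K\delta nr$ edges of $\Gamma$, by Markov's inequality.

Let $\mathcal D$ be the set of all increments with properties 1 and 2, and with property 3 on $\Gamma_1$. It depends only on $Z$ and $\Gamma_1$.

Invert $J_1$ on its singular values that are at least $t_\delta$. If $\sqrt t\le\delta t_\delta$, every element of $\mathcal D$ is within $K\delta\sqrt{nr}$ of a subspace determined by its exceptional edge set. This subspace is spanned by the small singular directions, the preimages of the exceptional coordinates, and $dr^2$ directions that account for $\Delta_C$. Its dimension is at most $K\delta nr$.

Counting the exceptional sets and using property 1, we obtain a $K\delta\sqrt{nr}$-net inside $\mathcal D$ of size $\exp(K\delta\log(1/\delta)nr)$.

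Given $Z$ and $\Gamma_1$, apply Chernoff's inequality to property 2. Each net point has image at least $c_1/4$ on $c_3nr$ edges of $\Gamma_2$, except with probability $e^{-c_3nr}$. Here $c_3$ does not depend on $\delta$. For small $\delta$, this holds w.h.p. for the whole net.

By (A2), every element of $\mathcal D$ then has image at least $c_1/8$ on $(c_3-K\delta^2)nr$ edges of $\Gamma_2$. For small $\delta$ and $t$, this contradicts property 3. Lemma 5 follows with $c_0=t$. □

### A.5 | Proof of Lemma 6

Put $G_1=n\sqrt{q_0}\,(\tilde U^\top U)^{-1}$, and define $G_2$ from $V$ in the same way. Both are $I+o(1)$ by (5). Let
$$X^*=\big(UG_1,\ VG_2,\ (G_1^{-1}C_kG_2^{-\top})_k\big).$$
Then $\Phi(X^*)=L$. By Lemmas 2 and 4, $X^*\in\mathcal X$.

Let $[X]$ be the maximum of all $\|X_{N(a)}\|/\sqrt r$ and all $\|X_{C,k}\|$. On $\mathcal X$, we have $[X]\le K$ and $[X-X^*]\le8\eta$. Summing over neighborhoods also gives $\|X_U\|,\|X_V\|\le K\sqrt n\,[X]$.

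Let $F\subset\Omega$ have maximum degree at most $\tau r$. Apply Hölder's inequality at each vertex. It bounds the trilinear map $\Phi$ in $\|\cdot\|_F$ by $K\tau^{1/4}$, times the norm $\|\cdot\|_\diamond$ of any one argument, times the norms $[\cdot]$ of the other two. For points of bounded $[\cdot]$, it follows that
$$\begin{gathered}\|J_X\Delta\|_F\le K\tau^{1/4}\|\Delta\|_\diamond,\qquad\|(J_X-J_{X'})\Delta\|_\Omega\le K[X-X']\,\|\Delta\|_\diamond,\\\|\Phi(X+\Delta)-\Phi(X)-J_X\Delta\|_\Omega\le K[\Delta]\,\|\Delta\|_\diamond.\end{gathered}\tag{A8}$$

**The set $E$.** At each vertex, the squares of $|L_e-\Phi(X^0)_e|$ sum to at most $K\eta^2r$. So at most $K\eta r$ incident edges have prediction error above $\sqrt\eta$. Every clean edge rejected by the residual test is one of these. Every corrupted edge that is kept is one of these or has $0<|s_e|\le2\sqrt\eta$. The probability of the latter event tends to zero with $\eta$.

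Given $\tau$, we can therefore choose $\eta$ so that, w.h.p., both $\Gamma\setminus E$ and $O=E\setminus\Gamma$ have maximum degree at most $\tau r$.

**One step.** Put $\Delta=X^*-X^t$ and $\varrho=y-\Phi(X^t)$. By (A8), $\|\varrho\|_\Gamma\le K\|\Delta\|_\diamond$.

Let $e\in O\cap E_t$. At one of its endpoints, at least $(\sqrt\tau-\tau)r$ clean edges have residual at least $|\varrho_e|$. At most $\tau r$ edges of $O$ meet that endpoint. Hence
$$\|\varrho\|_{O\cap E_t}\le K\tau^{3/8}\|\Delta\|_\diamond.$$
On clean edges, $\varrho-J_{X^t}\Delta$ is the remainder in (A8). On $O$, the first bound in (A8) controls $J_{X^t}\Delta$. The objective of (8) at $X^*$ is therefore at most $K(\eta+\tau^{1/4})\|\Delta\|_\diamond$. By optimality and the triangle inequality,
$$\|J_{X^t}(X^{t+1}-X^*)\|_{E_t}\le K(\eta+\tau^{1/4})\|\Delta\|_\diamond.$$

The increment $X^{t+1}-X^*$ satisfies the constraints of Lemma 5, and $\Gamma\setminus E_t$ has maximum degree at most $3\sqrt\tau r$. By Lemma 5 and (A8), the left side is at least
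$$(c_0-K\tau^{1/8}-K\eta)\,\|X^{t+1}-X^*\|_\diamond.$$
For small $\tau$ and $\eta$, the error is halved. □

### A.6 | Proof of Theorem 1 and Proposition 1

**The value of $\alpha_*$.** Let $d=3$. Write $f_\omega=f_0+f_1$, where $f_0$ is $1-\gamma$ times the standard Gaussian density. Then $0\le f_1\le\gamma h_{\max}\omega^{3/2}$.

Let $\mathcal B=\{|x|^2\le T\}$, with $T\ge6$. Expanding $|\nabla f_\omega/f_\omega+x|^2\ge0$ gives
$$3\,\mathcal I(\omega)\ge\int_{\mathcal B}\big(-2x\cdot\nabla f_\omega-|x|^2f_\omega\big).$$
The contribution of $f_0$ is $3(1-\gamma)\Pr(\chi_5^2\le T)$. By the divergence theorem, that of $f_1$ is at least
$$-\|f_1\|_\infty\Big(\int_{\mathcal B}(|x|^2-6)_++8\pi T^{3/2}\Big)\ge-\|f_1\|_\infty\,\frac{4\pi}5\,(T^{5/2}+59).$$

Take $T=11+3\log(1/\omega)$. We have $\Pr(\chi^2_5>11)<0.052$. Beyond 11, the logarithmic derivative of the $\chi_5^2$ density is below $-1/3$. Thus $\Pr(\chi_5^2>T)\le0.052\,\omega$. Moreover, $\sqrt\omega\,T^{5/2}$ is largest at $T=15$, where it is below 448. By (3),
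$$\frac{\mathcal I(\omega)}{1-\gamma}\ge1-0.052\,\omega-\frac{4\pi}{15}\cdot\frac{507}{6000}\,\omega\ge1-\frac\omega8.$$
Since $7/8>\sqrt3/2$, the second term of (4) is smaller than the first. Since $1+\sqrt{1-\omega}\le2(1-\omega/4)$, the third is at most the first. Thus $\alpha_*=2/(3(1-\gamma))$, and part (a) follows from Theorem 2.

**The converse.** Now let $\Gamma$ be the set of all clean observed pixels. Under the hypothesis of (b), w.h.p. $3|\Gamma|<2r(n-r)$. Fix such a pattern of clean and corrupted pixels, and fix any internal randomness of the estimator.

Given $L$, the corrupted values have a density. Suppose that the estimator succeeds with positive probability. By Fubini's theorem, we can then fix those values and obtain a measurable map $F$ with $L=F(L_\Gamma)$ on a set of pairs $(U,V)$ of positive measure.

By (1), $L$ almost surely determines the column spaces of $U$ and $V$. The map from $(U,V)$ to this pair of spaces has rank $2r(n-r)$. Off a null set, the polynomial map $(U,V)\mapsto L_\Gamma$ has locally constant rank at most $3|\Gamma|$.

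Near almost every point, there is therefore a smooth vector field along which $L_\Gamma$ is constant and the pair of column spaces has nonzero derivative. The success set meets each short flow line in at most one point. It is null by Fubini's theorem, which is a contradiction. □

*Proof of Proposition 1.* With the same decomposition in dimension $d$,
$$d\,\mathcal I(\omega)=d(1-\gamma)+\int\frac{|\nabla f_1|^2}{f_1}-\int\frac{f_0f_1}{f_0+f_1}\,|x+\nabla\log f_1|^2.$$
For Gaussian errors, the first integral is $O(\omega)$, and $\nabla\log f_1=O(\omega)x$. For small $\omega$, we have $f_0\ge f_1\ge c\,\omega^{d/2}$ on the ball $|x|^2\le\frac12\log(1/\omega)$. The last integral is therefore at least $c\,\omega^{d/2}\log(1/\omega)$.

If $d\le2$ and $\omega$ is small, it follows that
$$\mathcal I(\omega)<(1-\gamma)(1-\omega/2)\le(1-\gamma)\,\frac{1+\sqrt{1-\omega}}2.$$
The third term of (4) then exceeds the first. □
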